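\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{\LARGE \bf Limits of Variational Primal-Dual Acceleration under Curved Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{Euler--Lagrange--Rayleigh} (ELR) flows of Chang and Mesbahi reduce the residual of an affine constraint at the rate $\cO(e^{-b_t})$, for any Rayleigh damping $\zeta\ge0$. We study what remains of this rate when the constraint function is strongly convex, under the scaling $\dot b_t=e^{a_t}$. For a vector problem with a nondegenerate solution, one constraint, and Euclidean geometry, bounded trajectories converge at this rate from a set of initial states of positive measure exactly when $\zeta>1/2$. The negative half extends to several constraints and to Bregman geometries. For the distributional flow with a centered Gaussian target and curved quadratic moment constraints, no convergent solution with a bounded multiplier and a nonzero initial mean has residual $o(e^{-b_t/2})$. This order is attained near the optimum of the isotropic problem when $\zeta>1/2$. Lastly, tuning cannot give a global guarantee. For every penalty and damping, explicit Gaussian states in dimension at least two collapse to a Dirac mass, and a vector flow blows up in finite time.
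\end{abstract}

\section{INTRODUCTION}

The differential equation behind Nesterov's method \cite{su} and its Bregman Lagrangian \cite{wibisono} have led to many accelerated primal--dual flows for affinely constrained problems \cite{zeng,bot,hehufang,zhao}. Trajectory convergence and $o(t^{-2})$ rates are now known for such flows as well \cite{hehuang}. Their common device is to drive the multiplier by the constraint evaluated at a \emph{lookahead} point. Chang and Mesbahi \cite{cm} derive this device from the ELR principle, and prove $\cO(e^{-b_t})$ rates for the residual and the objective. Building on the unconstrained flows of \cite{taghvaei} (see also \cite{wangli,chen}), they also treat optimization over probability distributions. There they pose the problem and write the flow for general moment constraints $\bbE[\varphi(X)]=C$, but prove the rates only for linear $\varphi$. They leave more general convex constraints to future work. Such an extension looks plausible, since other dynamics do handle nonlinear constraints. He \cite{he} obtains $\cO(t^{-2})$ objective and feasibility rates under convex inequalities, \cite{muehlebach} accelerates by constraining velocities, and \cite{chamon} samples under moment constraints without acceleration.

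In this paper, we show that the guarantees of the ELR flows do not carry over. When the constraint is curved, the lookahead adds a term proportional to the kinetic energy to the multiplier equation, and this term accumulates in the residual. With the assumptions stated below, the contributions are: (i) a sharp threshold $\zeta=1/2$ for the local validity of the full rate in Euclidean vector problems with one constraint, with necessity in general Bregman geometries; (ii) a lower bound of order $e^{-b_t/2}$ for the distributional flow with a centered Gaussian target and quadratic moments, together with a matching upper bound in the isotropic case; and (iii) examples of collapse and of finite-time blow-up for every penalty and damping. Under the usual scaling, (ii) replaces the rate $t^{-2}$ by $t^{-1}$. We know of no earlier lower bounds for these flows with non-affine constraints. The results do not contradict \cite{cm}, whose theorems assume affine constraints. Table~\ref{table} compares the guarantees.

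\begin{table}[h]
\caption{Residual rates in existing and current works}
\label{table}
\begin{center}
\begin{tabular}{llll}
 & Flow & Constraint & Residual\\
\hline\hline
\cite{cm} & ELR, any $\zeta\ge0$ & affine & $\cO(e^{-b_t})$\\
\cite{he} & a different vector flow & convex inequalities & $\cO(t^{-2})$\\
Theorem \ref{thm:threshold}(i) & vector ELR, $\bar\zeta\le1/2$ & curved & $\cO(e^{-b_t})$ only on a null set\\
Theorem \ref{thm:threshold}(ii) & Euclidean vector ELR, $\zeta>1/2$ & one, nonlinear & $\cO(e^{-b_t})$ locally\\
Theorems \ref{thm:lower}, \ref{thm:sharp} & distributional ELR & curved quadratic moments & at best $e^{-b_t/2}$, attained\\
Theorem \ref{thm:collapse} & distributional ELR & second moment & need not tend to $0$\\
\hline\hline
\end{tabular}
\end{center}
\end{table}

\section{PROBLEM FORMULATION}

Let $f:\bbR^n\to\bbR$ and $r:\bbR^n\to\bbR^m$ be of class $C^3$. Consider the following problem and its augmented Lagrangian, with $\mu\ge0$:
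\begin{equation}\label{problem}
\min_x f(x)\quad\text{s.t.}\quad r(x)=0,
\qquad
\cL_\mu(x,\lambda)=f(x)+\ip{\lambda}{r(x)}+\frac\mu2\|r(x)\|^2 .
\end{equation}
We fix a Karush--Kuhn--Tucker pair $(x^*,\lambda^*)$ and assume that it is \emph{nondegenerate}: the Jacobian $Dr(x^*)$ has rank $m$, and $H=\nabla_x^2\cL_\mu(x^*,\lambda^*)\succ0$.

We call the constraint \emph{curved} if $\ip{\theta}{r(\cdot)}$ is strongly convex for some $\theta\in\bbR^m$. The basic instance is a convex objective with an active ball constraint and $\lambda^*>0$. All our results allow $\mu=0$, so they are not caused by nonconvexity of the penalty.

Except in Proposition~\ref{prop:blowup}, the weights $a_t,b_t\in C^1$ satisfy the ideal scaling of \cite{wibisono,cm} with equality:
\begin{equation}\label{scaling}
\dot b_t=e^{a_t},\qquad b_0=0,\qquad b_t\to\infty .
\end{equation}
Both experiments in \cite{cm} use such weights, namely $a_t=\log2-\log(1+t)$ and $b_t=2\log(1+t)$.

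\section{ACCELERATED FLOWS WITH CURVED CONSTRAINTS}

Let $\Phi_x,h_x$ on $\bbR^n$ and $\Phi_\lambda,h_\lambda$ on $\bbR^m$ be strongly convex $C^3$ generators. Write $z=x+e^{-a_t}\dot x$ and $w=\lambda+e^{-a_t}\dot\lambda$ for the lookahead variables. The ELR equations of \cite[Sec.~III]{cm}, applied to \eqref{problem} with damping $\zeta\ge0$, are
\begin{equation}\label{flow-t}
\frac{d}{dt}\big[\nabla\Phi_x(z)+\zeta\nabla h_x(x)\big]=-e^{a_t+b_t}\nabla_x\cL_\mu(x,w),
\qquad
\frac{d}{dt}\big[\nabla\Phi_\lambda(w)+\zeta\nabla h_\lambda(\lambda)\big]=e^{a_t+b_t}r(z).
\end{equation}
Denote the two brackets by $P$ and $\Gamma$. The \emph{state} is $(x,z,\lambda,w)$, and the flow is \emph{Euclidean} if all four generators equal $\frac12\|\cdot\|^2$. Under \eqref{scaling} we use $\tau=e^{b_t}\ge1$ as time and write a prime for $d/d\tau$. The flow becomes
\begin{equation}\label{flow}
\tau x'=z-x,\qquad \tau\lambda'=w-\lambda,\qquad P'=-\nabla_x\cL_\mu(x,w),\qquad \Gamma'=r(z).
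\end{equation}

\subsection{The curvature defect}

For affine constraints, the full residual rate is obtained by integrating the multiplier equation \cite{hehufang,cm}. For other constraints, the same computation leaves a remainder.

\begin{lemma}[Curvature defect]\label{lemma:defect}
Along \eqref{flow},
\begin{equation}\label{defect}
\big(\tau r(x)-\Gamma\big)'=-D_r(z,x),\qquad D_r(z,x):=r(z)-r(x)-Dr(x)(z-x).
\end{equation}
\end{lemma}
\begin{proof}
Subtract $\Gamma'=r(z)$ from $(\tau r(x))'=r(x)+Dr(x)(z-x)$.
\end{proof}

If the constraint is curved, then $\ip{\theta}{D_r(z,x)}\ge c\|z-x\|^2$ for some $c>0$. A bounded trajectory can therefore have $r(x)=\cO(1/\tau)$ only if $\int_1^\infty\|z-x\|^2d\tau<\infty$. Whether this integral converges depends on the friction.

\subsection{Friction and the threshold for the full rate}

\begin{definition}[Full-rate set and effective damping]
Let $\cS\subset\bbR^{2n+2m}$ be the set of initial states whose solution is global and bounded, with $x\to x^*$ and $\|r(x)\|=\cO(e^{-b_t})$. The effective damping is
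\[
\bar\zeta=\frac{\zeta}{n+m}\Big(\tr\big[\nabla^2\Phi_x(x^*)^{-1}\nabla^2h_x(x^*)\big]+\tr\big[\nabla^2\Phi_\lambda(\lambda^*)^{-1}\nabla^2h_\lambda(\lambda^*)\big]\Big).
\]
In particular, $\bar\zeta=\zeta$ when $h_x=\Phi_x$ and $h_\lambda=\Phi_\lambda$.
\end{definition}

\begin{theorem}[Damping threshold]\label{thm:threshold}
Assume \eqref{scaling}, and let $(x^*,\lambda^*)$ be nondegenerate.
\begin{itemize}
\item[(i)] If the constraint is curved and $\bar\zeta\le1/2$, then $\cS$ has Lebesgue measure zero.
\item[(ii)] If $m=1$, the flow is Euclidean, and $\zeta>1/2$, then $\cS$ contains a neighborhood of $(x^*,x^*,\lambda^*,\lambda^*)$. From this neighborhood, $\|x-x^*\|$ and $|f(x)-f(x^*)|$ are also $\cO(e^{-b_t})$.
\end{itemize}
\end{theorem}
\begin{proof}
For (i), the full rate confines the state to a region whose volume shrinks faster than Liouville's formula allows. Part (ii) uses a Lyapunov function with a cubic correction. See Appendices \ref{app:null} and \ref{app:local}.
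\end{proof}

In the time $s=2\sqrt\tau$, the Euclidean flow takes the familiar form \cite{zeng,bot}
\[
x_{ss}+\frac\alpha s x_s+\nabla_x\cL_\mu\Big(x,\lambda+\frac s2\lambda_s\Big)=0,
\qquad
\lambda_{ss}+\frac\alpha s\lambda_s=r\Big(x+\frac s2x_s\Big),
\qquad \alpha=3+2\zeta .
\]
One curved constraint thus changes the condition for an $\cO(s^{-2})$ residual from $\alpha\ge3$ to $\alpha>4$.

\section{DISTRIBUTION FLOWS WITH QUADRATIC MOMENTS}

Let $\rho_\infty=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and let $M_1,\dots,M_m$ be linearly independent symmetric matrices. Put $\varphi_j(x)=\frac12x^\top M_jx$ and $M(\theta)=\sum_j\theta_jM_j$. We consider the following instance of the problem posed in \cite[Sec.~V]{cm}:
\begin{equation}\label{dist-problem}
\min_\rho F(\rho)=D_{KL}(\rho|\rho_\infty)\quad\text{s.t.}\quad r(\rho):=\bbE_\rho[\varphi(X)]-C=0 .
\end{equation}
We assume that the constraint is curved, which here means $M(\theta)\succ0$ for some $\theta$. We also assume that, for some $\Lambda^*$, the matrix $\Sigma_*^{-1}:=\Sigma^{-1}+M(\Lambda^*)$ is positive definite and $\rho^*=\mathcal N(0,\Sigma_*)$ is feasible. Then
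\begin{equation}\label{objective}
F(\rho)-F(\rho^*)=D_{KL}(\rho|\rho^*)-\ip{\Lambda^*}{r(\rho)},
\end{equation}
so $(\rho^*,\Lambda^*)$ is a saddle pair.

With $\rho=\mathrm{Law}(X)$ and $\Gamma=U_\Lambda+\zeta\nabla h_\Lambda(\Lambda)$, the distributional flow in the time $\tau$ is
\begin{subequations}\label{dist-flow}
\begin{align}
\tau X'&=U-X, & U'&=-\nabla\log\rho(X)-\big[\Sigma^{-1}+M(U_\Lambda+\mu r(\rho))\big]X-\zeta_XX',\\
\tau\Lambda'&=U_\Lambda-\Lambda, & \Gamma'&=\bbE[\varphi(U)]-C .
\end{align}
\end{subequations}
The flow of \cite{cm} damps only the multiplier, so it has $\zeta_X=0$. We include $\zeta_X\ge0$ to measure how much primal friction would be needed.

By a solution we mean that $X$ and $U$ are $C^1$ curves of square-integrable random vectors, that $\rho$ has finite Fisher information, and that \eqref{dist-flow} holds. Gaussian initial states give such solutions through ordinary differential equations. We do not address existence for other initial laws, but the next theorem applies to any solution.

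\subsection{Half of the exponent is lost}

\begin{theorem}[Distributional lower bound]\label{thm:lower}
Assume \eqref{scaling}, and let $\mu,\zeta\ge0$ and $0\le\zeta_X\le1/2$. Consider a global solution of \eqref{dist-flow} with $\Gamma$ bounded and $\bbE[XX^\top]\to\Sigma_*$. Suppose that $(\bbE X,\bbE U)\ne(0,0)$ initially. Set
\[
\psi_t=e^{-(1/2+\zeta_X)b_t}\quad\text{if }\zeta_X<\tfrac12,
\qquad
\psi_t=b_te^{-b_t}\quad\text{if }\zeta_X=\tfrac12 .
\]
If $\|r(\rho)\|=\cO(e^{-\delta b_t})$ for some $\delta>0$, then there is $c>0$ such that, for all large $t$,
\[
\|r(\rho)\|\ge c\,\psi_t,\qquad\text{and also}\qquad F(\rho)-F(\rho^*)\ge c\,\psi_t\quad\text{if }M(\Lambda^*)\succ0 .
\]
In particular, for $\zeta_X=0$ the residual of such a solution is never $o(e^{-b_t/2})$.
\end{theorem}
\begin{proof}
The mean solves a linear oscillator equation. We show that the multiplier cannot change the decay exponent of this oscillator, and then apply \eqref{defect}. See Appendix~\ref{app:lower}.
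\end{proof}

Boundedness of $\Gamma$ is the hypothesis under which \cite{cm} obtains its full rates. Convergence of the second moments holds whenever the dual gap $G_\mu=\cL_\mu(\rho,\Lambda^*)-F(\rho^*)$ tends to zero, by \eqref{objective} and Talagrand's inequality \cite{talagrand}.

To show that the bound is sharp, we specialize to the \emph{isotropic model}
\begin{equation}\label{model}
\Sigma=I,\qquad m=1,\qquad M_1=I,\qquad 0<C<\tfrac n2,\qquad h_\Lambda=\tfrac12|\cdot|^2,\qquad \zeta_X=0 .
\end{equation}
Here $\Lambda^*=\frac n{2C}-1>0$, so $\rho^*$ also solves the convex problem with constraint $\frac12\bbE\|X\|^2\le C$.

An \emph{isotropic Gaussian state} has $X=p+\sigma\xi$ and $U=p_U+\sigma_U\xi$, where $\xi\sim\mathcal N(0,I/n)$ and $\sigma>0$. Since $\nabla\log\rho(X)=-n\xi/\sigma$, the flow preserves this form. Put $x=(p,\sigma)$, $z=(p_U,\sigma_U)$, $\lambda=\Lambda$, and $w=U_\Lambda$, and let $e$ be the unit vector in the $\sigma$ direction. Then $r(\rho)=r(x):=\frac12\|x\|^2-C$, and $F(\rho)$ equals $\frac12\|x\|^2-n\log\sigma$ up to a constant. The flow reduces to
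\begin{equation}\label{gauss-flow}
\tau x'=z-x,\qquad z'=\frac n\sigma e-\big(1+w+\mu r(x)\big)x,\qquad
\tau\lambda'=w-\lambda,\qquad (w+\zeta\lambda)'=r(z).
\end{equation}
Lemma~\ref{lemma:defect} applies to \eqref{gauss-flow}, since its proof does not use the equation for $z$.

\begin{theorem}[Exact rates]\label{thm:sharp}
Assume \eqref{scaling} and \eqref{model}, with $\mu\ge0$ and $\zeta>1/2$. From every isotropic Gaussian state sufficiently close to the saddle pair, the solution of \eqref{gauss-flow} is global and converges to that pair. If $(p,p_U)\ne(0,0)$ initially, then
\[
|r(\rho)|=\Theta(e^{-b_t/2}),\qquad F(\rho)-F(\rho^*)=\Theta(e^{-b_t/2}),\qquad G_\mu=\Theta(e^{-b_t}).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

For linear moments, \cite{cm} first proves upper bounds of these three orders and then improves the first two to $\cO(e^{-b_t})$. For a second moment, that improvement fails.

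\subsection{Runaway of the multiplier and collapse}

Away from the optimum, the defect can sustain itself. A rotating mean keeps the lookahead infeasible, which raises the multiplier, and a larger multiplier speeds up the rotation.

\begin{theorem}[Collapse]\label{thm:collapse}
Assume \eqref{scaling} and \eqref{model}, with $n\ge2$ and any $\mu,\zeta\ge0$. Let $J$ be the area of the parallelogram spanned by the initial means $\bbE X$ and $\bbE U$. Suppose that initially
\begin{equation}\label{collapse-data}
U_\Lambda\ge\Lambda>\mu C+\pi(1+C),\qquad J\ge2(1+\zeta)(1+C).
\end{equation}
Then any solution satisfies $U_\Lambda>e^{b_t}-1$ for as long as it exists. If the initial state is isotropic Gaussian, the solution of \eqref{gauss-flow} is global, and
\[
\bbE\|X\|^2=\cO(b_t^2e^{-b_t}),\qquad r(\rho)\to-C,\qquad F(\rho)\to\infty .
\]
\end{theorem}
\begin{proof}
The proof combines conservation of angular momentum with Sturm comparison. See Appendix~\ref{app:collapse}.
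\end{proof}

\section{EXAMPLES}

\subsection{A second-moment constraint in the plane}

Take the parameters of the distributional experiment in \cite{cm}: $\mu=3$, $\zeta=0.8$, and $b_t=2\log(1+t)$. In \eqref{model}, let $n=2$ and $C=1/8$, so that $\rho^*=\mathcal N(0,I/8)$ and $\Lambda^*=7$. In both cases below, the multiplier starts at its optimal value, $\Lambda=U_\Lambda=7$.

First, start at rest ($U=X$) from a sufficiently small nonzero translate of $\rho^*$. By Theorem~\ref{thm:sharp}, the residual and the objective error are $\Theta(1/t)$.

Second, start from the feasible law $X=(0.4,0)+0.3\,\xi$, with $U=X+(0,11)$. Then $J=4.4>4.05$ and $7>(3+9\pi)/8$, so \eqref{collapse-data} holds. The multiplier $U_\Lambda$ exceeds $t^2$, and the law converges to the Dirac mass at the origin.

\subsection{Projection onto a ball}

Friction above the threshold restores the rate locally, but not globally. On $\bbR^3$, let
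\begin{equation}\label{ball}
f(x)=\tfrac12\|x-(0,0,2)\|^2,\qquad r(x)=\tfrac12\|x\|^2+\tfrac16\|x\|^6-\tfrac23 .
\end{equation}
Both functions are strongly convex, and $\{r\le0\}$ is the unit ball. The pair $x^*=(0,0,1)$, $\lambda^*=1/2$ is nondegenerate.

\begin{proposition}[Blow-up for all parameters]\label{prop:blowup}
Consider the Euclidean flow \eqref{flow-t} for \eqref{ball}, with any $\mu,\zeta\ge0$ and any $C^1$ weights $a_t,b_t$. There is $K_0$ such that no solution with $x_1z_2-x_2z_1\ge1$ and $w\ge\lambda\ge K_0$ at $t=0$ exists on all of $[0,1]$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:blowup}.
\end{proof}

\section{CONCLUSIONS}

The affine hypothesis in the ELR framework cannot be replaced by convexity of the constraint function. Under curvature, the Rayleigh damping decides whether the full rate holds locally. For the isotropic second-moment problem, the best attainable exponent of the distributional flow from a nonzero mean is exactly half the affine one. Global convergence can fail for every penalty and damping. We have not determined the sufficient damping for several constraints or for non-Euclidean generators, nor the thresholds under the strict scaling $\dot b_t<e^{a_t}$.

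\section*{APPENDIX}

Throughout, $K$ and $c$ denote positive constants that may change from line to line. We use two classical results \cite{hartman}. \emph{Liouville's formula} says that the Jacobian determinant of a $C^1$ flow is the exponential of the integrated divergence. \emph{Sturm comparison} says that if $(\gamma y')'+qy=0$, with $0<\gamma\le\gamma_0$ and $q\ge q_0>0$, then each zero of $y$ is followed by another within time $\pi\sqrt{\gamma_0/q_0}$.

\subsection{Proof to Theorem \ref{thm:threshold}(i)}\label{app:null}

Put $\ell=\cL_\mu(\cdot,\lambda^*)$, and translate the variables so that $x^*=0$ and $\lambda^*=0$. Then
\begin{equation}\label{force}
P'=-\nabla\ell(x)-Dr(x)^\top w .
\end{equation}

\emph{Step 1: size of a full-rate solution.} Take a solution starting in $\cS$, and put $v=z-x$. Lemma~\ref{lemma:defect}, paired with $\theta$, gives $v\in L^2(1,\infty)$. For $1\le L\le\sqrt\tau$, define
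\[
\bar v_L(\tau)=\frac1L\int_\tau^{\tau+L}\|v\| .
\]
By the Cauchy--Schwarz inequality and Fubini's theorem, the functions $\bar v_1$ and $\bar v_{\sqrt\tau}$ tend to zero and belong to $L^2$.

On $[\tau,\tau+L]$, the point $x$ moves by at most $L\bar v_L/\tau\le\bar v_L/L$. Hence $P$ differs there from a constant by $\cO(\|v\|+\bar v_L/L)$. Fix a probability density $\chi\in C_c^\infty(0,1)$. Average \eqref{force} against $L^{-1}\chi((\cdot-\tau)/L)$ and integrate by parts. With $\bar w_L$ the corresponding average of $w$, this gives
\begin{equation}\label{averaged}
\|\nabla\ell(x(\tau))+Dr(x(\tau))^\top\bar w_L\|\le K\bar v_L/L .
\end{equation}
Since $Dr(0)$ has rank $m$, it follows that $\|\bar w_L\|\le K(\|x\|+\bar v_L/L)$ for large $\tau$.

By nondegeneracy, the map $(x,w)\mapsto(\nabla\ell(x)+Dr(x)^\top w,\,r(x))$ has an invertible Jacobian at the origin. Apply the inverse function theorem to \eqref{averaged} with $L=\sqrt\tau$, and use $r(x)=\cO(1/\tau)$. For large $\tau$ we obtain
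\begin{equation}\label{x-small}
\|x\|\le K/\tau+K\bar v_{\sqrt\tau}/\sqrt\tau .
\end{equation}
Next, $\Gamma'=r(z)$ gives $\|w'\|\le K(\|v\|+1/\tau)$. Combined with the bound on $\bar w_1$, this yields $\|w\|\le K(\|x\|+\bar v_1+1/\tau)$, so $w\in L^2$. Lastly, $(\tau\lambda)'=w$ and $Dr(0)^\top w=-P'+\cO(\|x\|)$. Since $P$ is bounded, integrating and using \eqref{x-small} gives $\|\lambda\|\le K(1+\log\tau)/\tau$.

\emph{Step 2: volume.} For an integer $N\ge1$, put
\[
\delta_N(\tau)=\max\big\{\|v\|,\ \|w\|,\ \sqrt\tau(\|x\|-N/\tau)\big\}.
\]
Let $\cS_N$ be the set of initial states whose solution is global, is bounded by $N$, and satisfies $\int_1^\infty\delta_N^2\le N$ and $\|\lambda\|\le N(1+\log\tau)/\tau$. These sets are compact, and they cover $\cS$ by Step 1. Suppose that some $\cS_N$ has positive measure.

In the coordinates $(x,\nabla\Phi_x(z),\lambda,\nabla\Phi_\lambda(w))$, the divergence of \eqref{flow} is
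\[
-\frac1\tau\Big(n+m+\zeta\tr\big[\nabla^2h_x(x)\nabla^2\Phi_x(z)^{-1}\big]+\zeta\tr\big[\nabla^2h_\lambda(\lambda)\nabla^2\Phi_\lambda(w)^{-1}\big]\Big).
\]
This equals $-(n+m)(1+\bar\zeta)/\tau+\cO(\|(x,z,\lambda,w)\|/\tau)$, and the integral of the error is bounded uniformly on $\cS_N$. On bounded sets, volumes in these coordinates are comparable to volumes in $(x,v,\lambda,w)$. By Liouville's formula and $\bar\zeta\le1/2$, the flow up to time $\tau$ multiplies the volume of any measurable subset of $\cS_N$ by at least $c\,\tau^{-3(n+m)/2}$.

On the other hand, the function $\tau\mapsto\int_{\cS_N}\delta_N(\tau)^2$ is integrable, whereas $1/(\tau\log\tau)$ is not. By Markov's inequality, there are $\tau_k\to\infty$ and $\varepsilon_k\to0$ such that $\delta_N(\tau_k)\le\varepsilon_k(\tau_k\log\tau_k)^{-1/2}$ on at least half of $\cS_N$. On that half, $\|x(\tau_k)\|\le2N/\tau_k$ for large $k$. Its image at time $\tau_k$ therefore has volume at most
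\[
K\,\tau_k^{-n}\Big(\frac{\varepsilon_k}{\sqrt{\tau_k\log\tau_k}}\Big)^{n+m}\Big(\frac{\log\tau_k}{\tau_k}\Big)^m=o\big(\tau_k^{-3(n+m)/2}\big),
\]
where we used $m\le n$. This is a contradiction.

\subsection{Proof to Theorem \ref{thm:threshold}(ii)}\label{app:local}

Keep the translation of Appendix~\ref{app:null}, and put $A=\nabla r(0)$. Choose $d\in\bbR^n$ and $d_0\in\bbR$ with $Hd+d_0A=0$ and $\ip Ad=1$. We remove a drift of order $1/\tau$ by defining
\[
q=\tau r(x)-w-\zeta\lambda,\qquad \eta=\sqrt\tau\,(x-qd/\tau),\qquad \omega=w-qd_0/\tau .
\]
By Lemma~\ref{lemma:defect}, $q'=-D_r(z,x)$.

Fix $\kappa\in(0,1/4)$ with $\zeta\ge\frac12+2\kappa$. For small $\varepsilon>0$ and large $\tau_1$, put $\beta=\varepsilon\tau^{-(1+\kappa)/2}$ and $\delta=\varepsilon+\tau_1^{-1/4}$. Suppose that $\tau_1|\lambda(\tau_1)|\le\varepsilon$, and that on some interval $[\tau_1,T]$
\begin{equation}\label{boot1}
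\|(\eta,z,\omega)\|\le\beta,\qquad |q|\le\varepsilon .
\end{equation}
The constants below do not depend on $\varepsilon$, $\tau_1$, or $T$.

From \eqref{boot1} we get $\|x\|\le K\varepsilon/\tau$, $|w|\le K\beta$, and $|q'|\le K\beta^2$. Integrating $(\tau\lambda)'A=wA=-(z+\zeta x)'+\cO(\|x\|)$ gives $|\lambda|\le K\varepsilon\tau^{-1}\log\tau$. Substituting these bounds in \eqref{flow} and expanding at the origin yields
\begin{align*}
\eta'&=\tau^{-1/2}z-\eta/(2\tau)+\cO(\delta\beta/\tau),\\
z'&=-\tau^{-1/2}H\eta-\omega A-\zeta z/\tau+\cO(\delta\beta/\tau),\\
\omega'&=r(z)-\zeta\omega/\tau+\cO(\delta\beta/\tau).
\end{align*}
Indeed, the three remainders are $\cO(\beta^2\tau^{-1/2})$, $\cO(\|x\|^2+\|x\||w|+\|x\|/\tau)$, and $\cO((|\lambda|+\beta^2)/\tau+\varepsilon/\tau^2)$, respectively. The definition of $q$ also gives
\[
\sqrt\tau\ip A\eta=w+\zeta\lambda+\cO(\tau\|x\|^2)=\omega+\cO(\delta\beta).
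\]

The nonlinear part of $r(z)$ is too large to treat as a remainder, so we cancel it exactly. For $y\perp A$ and $s\in\bbR$, define
\[
\Psi(y+sA)=\int_0^s\big[r(y+uA)-u\|A\|^2\big]du .
\]
Then $\ip A{\nabla\Psi(z)}=r(z)-\ip Az$ and $\nabla\Psi(z)=\cO(\|z\|^2)$. Consider
\[
\cE=\tfrac12\big(\ip{H\eta}\eta+\|z\|^2+\omega^2\big)+\Psi(z)+\kappa\tau^{-1/2}\ip\eta z ,
\]
whose last two terms are $\cO(\delta\beta^2)$. On differentiating, the terms $\omega r(z)$, $\omega\ip Az$, and $\tau^{-1/2}\ip{H\eta}z$ cancel. What remains is
\[
\tau\cE'=-(\tfrac12+\kappa)\ip{H\eta}\eta-(\zeta-\kappa)\|z\|^2-(\zeta+\kappa)\omega^2+\cO(\delta\beta^2)
\le-(1+2\kappa)\cE+K\delta\beta^2 .
\]
Since $\beta^2=\varepsilon^2\tau^{-1-\kappa}$, integration gives
\[
\|(\eta,z,\omega)\|^2\le K|\cE(\tau_1)|(\tau_1/\tau)^{1+2\kappa}+K\delta\beta^2,
\qquad |q|\le|q(\tau_1)|+K\varepsilon^2 .
\]
Fix $\varepsilon$ small and $\tau_1$ large. If the state at $\tau_1$ is close enough to the origin, these estimates strictly improve \eqref{boot1}, so \eqref{boot1} holds for all $\tau\ge\tau_1$. By continuous dependence, this covers a neighborhood of the origin at $\tau=1$. The state then converges and $\|x\|=\cO(1/\tau)$, which gives all the claimed rates.

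\subsection{Proof to Theorem \ref{thm:lower}}\label{app:lower}

In this proof, a dot denotes $d/ds$ with $s=2\sqrt\tau$. Put $\alpha=3+2\zeta_X$, $\tilde w=U_\Lambda+\mu r$, and $\nu=(\bbE\|\dot X\|^2)^{1/2}$. The primal equations become
\begin{equation}\label{newton}
\ddot X+\frac\alpha s\dot X=-\nabla\log\rho(X)-\big[\Sigma^{-1}+M(\tilde w)\big]X .
\end{equation}
The score enters only through two identities, which follow from integration by parts:
\[
\bbE[\nabla\log\rho(X)]=0,\qquad \bbE[\nabla\log\rho(X)X^\top]=-I .
\]

\emph{Step 1: finite length.} As in Lemma~\ref{lemma:defect}, $(\tau r-\Gamma)'=-\bbE[\varphi(U-X)]$. Since $U-X=s\dot X/2$ and $\Gamma$ is bounded, every $\theta$ with $M(\theta)\succ0$ satisfies
\begin{equation}\label{accumulated}
-\tau\ip\theta r\ge c\int_2^su^3\nu(u)^2du-K .
\end{equation}
We may assume $\delta\le1$. Then $r=\cO(\tau^{-\delta})$ gives $\int_s^{2s}\nu^2\le Ks^{-1-2\delta}$, and hence $\int_s^{2s}\nu\le Ks^{-\delta}$. Thus $\nu\in L^1\cap L^2$. In particular, the matrix $S=\bbE[XX^\top]$ has the integrable derivative $\dot S=\cO(\nu)$.

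\emph{Step 2: eliminating the multiplier.} Define
\[
G_{jk}=\tr(M_jM_kS),\qquad g_j=\tr M_j-\tr(M_j\Sigma^{-1}S).
\]
Differentiating $r$ twice and using \eqref{newton} gives
\[
\ddot r+\frac\alpha s\dot r=g-G\tilde w+\cO(\nu^2).
\]
At $S=\Sigma_*$, the Gram matrix $G$ is invertible and $g=G\Lambda^*$. For large $s$, the vector $\hat w=G^{-1}g$ is therefore well defined, tends to $\Lambda^*$, and has derivative $\cO(\nu)$. The vector $\eta=G^{-1}\dot r$ is $\cO(\nu)$ and satisfies
\[
\dot\eta+\frac\alpha s\eta=\hat w-\tilde w+\cO(\nu^2).
\]

By \eqref{newton}, the mean $p=\bbE X$ solves the linear equation $\ddot p+\frac\alpha s\dot p+[\Sigma^{-1}+M(\tilde w)]p=0$. Hence $(p,\dot p)$ never vanishes. Put $y=\dot p-M(\eta)p$ and $\Omega=\Sigma^{-1}+M(\hat w)$. In the equation for $y$, the multiplier $\tilde w$ cancels:
\begin{equation}\label{mean-system}
\dot p=y+\cO(\nu)\|p\|,\qquad
\dot y+\frac\alpha sy=-\Omega p+\cO(\nu+\nu^2)(\|p\|+\|y\|).
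\end{equation}
Here $\Omega\to\Sigma_*^{-1}\succ0$ and $\dot\Omega=\cO(\nu)$.

\emph{Step 3: the mean keeps oscillating.} For constant $\Omega$ and no remainders, \eqref{mean-system} has the Bessel solutions of amplitude $s^{-\alpha/2}$ found in \cite{su}. A standard energy argument shows that integrable perturbations preserve this amplitude. For large $s$, the quantity
\[
\cE=\tfrac12\|y\|^2+\tfrac12\ip{\Omega p}p+\frac\alpha{2s}\ip py
\]
is comparable to $\|p\|^2+\|y\|^2>0$. By \eqref{mean-system},
\[
\dot\cE=\Big(-\frac\alpha s+\cO(\nu+\nu^2+s^{-2})\Big)\cE .
\]
Hence $s^\alpha\cE\to\cE_\infty\in(0,\infty)$, and so $s^\alpha(\|y\|^2+\ip{\Omega p}p)\to2\cE_\infty$. Moreover, $s^\alpha\ip py$ is bounded, and
\[
\frac d{ds}\big(s^\alpha\ip py\big)=s^\alpha\big(\|y\|^2-\ip{\Omega p}p\big)+\cO(\nu+\nu^2).
\]
It follows that $\int^su^\alpha\|y\|^2du\sim\cE_\infty s$. Since $s^\alpha\|\dot p-y\|^2=\cO(\nu^2)$ is integrable, the same asymptotics hold with $\dot p$ in place of $y$.

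Now $\nu\ge\|\dot p\|$ and $\alpha\le4$. Integration by parts gives, for large $s$,
\[
\int_2^su^3\nu^2du\ge c\int_2^su^{3-\alpha}du\ge c\,\tau\psi_t .
\]
As $\tau\psi_t\to\infty$, \eqref{accumulated} yields $-\ip\theta r\ge c\,\psi_t$. If $M(\Lambda^*)\succ0$, take $\theta=\Lambda^*$ and use \eqref{objective}. The last assertion of the theorem follows by taking $\delta=1/2$.

\subsection{Proof to Theorem \ref{thm:sharp}}\label{app:sharp}

We use polar coordinates. Put $R=\|x\|$ and $R_*=\sqrt{2C}$, and split $z=Zx/R+z_\perp$ with $z_\perp\perp x$. Define
\[
k=\|z_\perp\|^2,\qquad j=\ip{z_\perp}e,\qquad V=n\log\frac R\sigma,\qquad
W(R)=\frac n{R^2}-1-\frac\mu2(R^2-R_*^2).
\]
Then $W(R_*)=\Lambda^*$, and \eqref{gauss-flow} gives the exact identities
\begin{equation}\label{polar}
\begin{gathered}
R'=\frac{Z-R}\tau,\qquad Z'=-R\big(w-W(R)\big)+\frac k{\tau R},\qquad V'=-\frac{nj}{\tau\sigma},\\
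k'=\frac{2nj}\sigma-\frac{2Zk}{\tau R},\qquad
(Rj)'=2n\sinh\frac Vn-\frac{k\sigma/R+Rj}\tau .
\end{gathered}
\end{equation}
The angular energy is $\cA=k/2+\tau V$. Since $j^2\le k(1-\sigma^2/R^2)\le2kV/n$, we have $|j|\le K\tau^{-1/2}\cA$. For the radial motion, define
\[
Z_0=\sqrt{R_*^2-k},\qquad u=Z-Z_0,\qquad \omega=w-W(R)-nj/R_*^3 .
\]
With this choice, $r(z)=Z_0u+u^2/2$.

Fix $\kappa$ with $\frac14<\kappa<\frac12\min\{\zeta,1\}$. For small $\varepsilon$ and large $\tau_1$, put $\beta=\varepsilon\tau^{-\kappa}$ and $\delta=\varepsilon+\tau_1^{\kappa-1/2}$. As in Appendix~\ref{app:local}, the state at $\tau_1$ can be taken arbitrarily close to the equilibrium once $\varepsilon$ and $\tau_1$ are fixed. Suppose that on $[\tau_1,T]$
\begin{equation}\label{boot2}
\cA\le\varepsilon^2\tau^{-1/2},\qquad |u|+|\omega|\le\beta,\qquad |R-R_*|\le\varepsilon\tau^{-1/2}.
\end{equation}
Then \eqref{polar} gives $|R'|\le K\beta/\tau$, $|j|+|Z_0'|\le K\varepsilon^2/\tau$, and $|j'|\le K\varepsilon^2\tau^{-3/2}$. We improve each bound in \eqref{boot2}, with constants independent of $\varepsilon$, $\tau_1$, and $T$.

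\emph{Angular motion.} The quantity $\tilde\cA=\cA-\frac34Rj$ is comparable to $\cA$. By \eqref{polar}, $\cA'=V-k/\tau-kR'/R$, and therefore
\[
\tilde\cA'=\Big(-\frac1{2\tau}+\cO(|R'|+\tau^{-3/2})\Big)\tilde\cA .
\]
The error is integrable, so $\cA\le K\cA(\tau_1)\sqrt{\tau_1/\tau}$. This improves the first bound.

\emph{Radial motion.} From \eqref{polar} and $Z_0'=-k'/(2Z_0)$,
\[
u'=-R\omega+nj\Big(\frac1{\sigma Z_0}-\frac R{R_*^3}\Big)+\cO(k/\tau)=-R\omega+\cO(\varepsilon\tau^{-3/2}).
\]
Hence $(\tau(\lambda-\Lambda^*))'=w-\Lambda^*=-u'/R_*+\cO(\varepsilon\tau^{-1/2})$. Integration gives $|\lambda-\Lambda^*|\le K\varepsilon\tau^{-1/2}$. Writing $W_1=\frac{dW}{dR}(R_*)$, the equation for $w$ now yields
\[
\omega'=\Big(Z_0-\frac{W_1}\tau\Big)u+\frac{u^2}2-\frac{\zeta\omega}\tau+\cO(\varepsilon\tau^{-3/2}).
\]
The function
\[
\cE=\frac12R\omega^2+\frac12\Big(Z_0-\frac{W_1}\tau\Big)u^2+\frac{u^3}6-\frac\zeta{2\tau}u\omega
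\]
is comparable to $u^2+\omega^2$. It satisfies
\[
\tau\cE'=-\tfrac\zeta2(R\omega^2+Z_0u^2)+\cO(\delta\beta^2)=-\zeta\cE+\cO(\delta\beta^2).
\]
Since $2\kappa<\zeta$, we get $\cE\le\cE(\tau_1)(\tau_1/\tau)^\zeta+K\delta\beta^2$. This improves the second bound.

\emph{Residual.} Since $\kappa>1/4$, we have $\|z-x\|^2=(Z-R)^2+k\le K\varepsilon^2\tau^{-1/2}$. Lemma~\ref{lemma:defect} then gives
\[
|r(x)|\le K\varepsilon/\tau+K\varepsilon^2\tau^{-1/2}\le K\delta\varepsilon\tau^{-1/2},
\]
which improves the third bound.

Thus \eqref{boot2} holds for all $\tau\ge\tau_1$. The state converges, and $\|x-x^*\|=\cO(\tau^{-1/2})$ with $x^*=(0,R_*)$. This gives the upper bounds on the residual and the objective error, and Theorem~\ref{thm:lower} gives the matching lower bounds. Lastly, $G_\mu$ has a nondegenerate minimum at $x^*$, so it is comparable to $\|x-x^*\|^2$. Since $\|x-x^*\|\ge c|r(x)|$, we conclude that $G_\mu=\Theta(1/\tau)$.

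\subsection{Proof to Theorem \ref{thm:collapse}}\label{app:collapse}

Write $\lambda=\Lambda$, $w=U_\Lambda$, and $\omega=w+\mu r$. Let $\lambda_0$ be the initial value of $\lambda$.

\emph{Step 1: runaway for any initial law.} The vector $Y=\tau\,\bbE X$ satisfies
\[
Y'=\bbE U,\qquad Y''=-\frac{1+\omega}\tau\,Y .
\]
This is a central force motion, so it is planar. Its polar angle $\vartheta$, normalized by $\vartheta(1)=0$, obeys $\|Y\|^2\vartheta'=J$. Hence $\bbE\|U\|^2\ge\|Y'\|^2\ge\|Y\|^2(\vartheta')^2=J\vartheta'$, and so
\[
\Gamma'\ge\tfrac12J\vartheta'-C\ge-C .
\]
The difference $d=w-\lambda$ satisfies $d'=\Gamma'-(1+\zeta)d/\tau$ and $d(1)\ge0$. Thus $d\ge-C(\tau-1)$. Since $(1+\zeta)w=\Gamma+\zeta d$, condition \eqref{collapse-data} gives
\begin{equation}\label{w-lower}
w\ge\lambda_0+(1+C)\vartheta-C(\tau-1).
\end{equation}

Since $r\ge-C$, we have $1+\omega>\tau$ at $\tau=1$. Suppose that $1+\omega\ge\tau$ on $[1,T]$. For $\tau_0$ in this interval, apply Sturm comparison to the component of $Y$ orthogonal to $Y(\tau_0)$. It shows that $\vartheta$ gains at least $\pi$ on every subinterval of length $\pi$. Therefore $\vartheta\ge\tau-1-\pi$ on $[1,T]$, and \eqref{w-lower} yields
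\begin{equation}\label{runaway}
\omega\ge w-\mu C\ge\tau-1+c_0,\qquad c_0:=\lambda_0-\mu C-\pi(1+C)>0 .
\end{equation}
This strictly improves $1+\omega\ge\tau$. Hence \eqref{runaway} holds for as long as the solution exists.

\emph{Step 2: global existence for Gaussian states.} By \eqref{runaway}, we have $\omega\ge c\tau$, $w+\mu\|x\|^2\le K\omega$, and $\lambda>0$. Thus, for some constant $K_1$,
\[
\omega'=\tfrac12\|z\|^2-C-\frac{\zeta(w-\lambda)}\tau+\frac{\mu\ip x{z-x}}\tau\ge\tfrac14\|z\|^2-\frac{K_1\omega}\tau .
\]
Let $f=\frac12\|x\|^2-n\log\sigma+K$, with the constant chosen so that $f\ge1$. Put $N=\frac12\|z\|^2+\tau f$. From \eqref{gauss-flow},
\begin{equation}\label{N-derivative}
N'=f-\|x\|^2+n-\omega\ip xz,\qquad
\big(\tfrac12\tau\|x\|^2\big)'=\ip xz-\tfrac12\|x\|^2 .
\end{equation}
The lower bound on $\omega'$ gives
\begin{equation}\label{absorb}
-\frac{\omega'N}{\omega^2}\le\Big(\frac{K_1}\tau-\frac{\|z\|^2}{4\omega}\Big)\frac{\|z\|^2}{2\omega}+\frac{K_1f}\omega\le\frac{K_1^2}{2\tau^2}+\frac{K_1f}\omega .
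\end{equation}
Consider $\cE=N/\omega+\frac12\tau\|x\|^2$. Since $f/\omega\le\cE/\tau$, \eqref{N-derivative} and \eqref{absorb} give $\cE'\le K(1+\cE)$. So $\cE$ and $x$ are bounded on bounded intervals.

On such an interval, $\Gamma'\le\frac12\|z\|^2\le\cE\omega\le K(1+\Gamma)$. Hence $w$, $\lambda$, $z$, and $f$ are bounded too, and the bound on $f$ keeps $\sigma$ away from zero. The solution is therefore global.

\emph{Step 3: collapse.} We add one correction to control the term $-n\log\sigma$. Put $B=1+n+\frac32K_1$, and define
\[
\tilde N=N-B\sigma_U/\tau,\qquad \tilde\cE=\tilde N/\omega+\tfrac12\tau\|x\|^2 .
\]
Since $|\sigma_U|\le N$, we have $\frac12N\le\tilde N\le\frac32N$ for $\tau\ge2B$. Using \eqref{N-derivative}, \eqref{absorb}, and $\sigma_U'=n/\sigma-(1+\omega)\sigma$, we find
\[
\tilde\cE'\le\frac B\omega\Big(f-\frac n{\tau\sigma}\Big)+\frac{K\sigma}\tau-\frac12\|x\|^2+\frac{K(1+\tilde\cE)}{\tau^2}.
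\]
Because $-\log\sigma\le\log\tau+1/(\tau\sigma)$, the expression in the first parentheses is at most $\frac12\|x\|^2+n\log\tau+K$. With $\omega\ge c\tau$, it follows that for large $\tau$
\[
\tilde\cE'\le K\frac{\log\tau}\tau+K\frac{\tilde\cE}{\tau^2}.
\]
Hence $\tilde\cE=\cO(\log^2\tau)$, and $\bbE\|X\|^2=\|x\|^2=\cO(\tau^{-1}\log^2\tau)$. In particular, $r(\rho)\to-C$. Also $\sigma\to0$, so $F(\rho)\to\infty$.

\subsection{Proof to Proposition \ref{prop:blowup}}\label{app:blowup}

Suppose that the solution exists on $[0,1]$. In this proof, the constants depend only on $\mu$, $\zeta$, and the weights. Let $p=(x_1,x_2)$, and define
\[
\gamma=\exp\Big((1+\zeta)\int_0^te^{a_u}du-a_t\Big),\qquad
\omega=1+\big(w+\mu r(x)\big)\big(1+\|x\|^4\big).
\]
By \eqref{flow-t},
\[
\frac d{dt}(\gamma\dot p)=-\gamma e^{2a_t+b_t}\omega\,p .
\]
If $\vartheta$ is the polar angle of $p$, then $\gamma\|p\|^2\dot\vartheta$ is constant. It equals the initial value of $x_1z_2-x_2z_1$, so it is at least one. Thus $\|z\|^2\ge e^{-2a_t}\|p\|^2\dot\vartheta^2\ge c\,\dot\vartheta$, and consequently $\dot\Gamma\ge c\,\dot\vartheta^3-K$.

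The difference $d=w-\lambda$ satisfies $\dot d=\dot\Gamma-(1+\zeta)e^{a_t}d$ and $d(0)\ge0$, so $d\ge-K$. Using $(1+\zeta)w=\Gamma+\zeta d$ and $r\ge-2/3$, we obtain
\[
w+\mu r(x)\ge\Omega(t):=K_0-K+c\int_0^t\dot\vartheta^3 .
\]
For $K_0>K$, the function $\Omega$ is positive and increasing, and $\omega\ge\Omega$.

Let $t_k$ be the time at which $\vartheta$ has gained $k\pi$. Sturm comparison and H\"older's inequality give
\[
t_{k+1}-t_k\le K\Omega(t_k)^{-1/2},\qquad
\Omega(t_{k+1})-\Omega(t_k)\ge\frac{c\,\pi^3}{(t_{k+1}-t_k)^2}\ge c\,\Omega(t_k),
\]
provided that $t_k+K\Omega(t_k)^{-1/2}\le1$. So $\Omega(t_k)$ grows geometrically, and the bounds on the time steps sum to at most $K\Omega(0)^{-1/2}$. For large $K_0$ this sum is less than one, and by induction every $t_k$ lies in $[0,1]$. Then $\vartheta$ is unbounded on $[0,1]$, which is a contradiction.

\begin{thebibliography}{99}

\bibitem{su} W. Su, S. Boyd, and E. J. Cand\`es, ``A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights,'' \emph{J. Mach. Learn. Res.}, vol. 17, 2016.

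\bibitem{wibisono} A. Wibisono, A. C. Wilson, and M. I. Jordan, ``A variational perspective on accelerated methods in optimization,'' \emph{Proc. Natl. Acad. Sci.}, vol. 113, 2016.

\bibitem{zeng} X. Zeng, J. Lei, and J. Chen, ``Dynamical primal-dual Nesterov accelerated method and its application to network optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023.

\bibitem{bot} R. I. Bo\c{t} and D.-K. Nguyen, ``Improved convergence rates and trajectory convergence for primal-dual dynamical systems with vanishing damping,'' \emph{J. Differential Equations}, vol. 303, 2021.

\bibitem{hehufang} X. He, R. Hu, and Y.-P. Fang, ``Fast primal-dual algorithm via dynamical system for a linearly constrained convex optimization problem,'' \emph{Automatica}, vol. 146, 2022.

\bibitem{zhao} Y. Zhao, X. Liao, X. He, M. Zhou, and C. Li, ``Accelerated primal-dual mirror dynamics for centralized and distributed constrained convex optimization problems,'' \emph{J. Mach. Learn. Res.}, vol. 24, 2023.

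\bibitem{hehuang} X. He, N.-J. Huang, Y.-B. Xiao, and Y.-P. Fang, ``Trajectory convergence and $o(t^{-2})$ rates for Nesterov accelerated primal-dual dynamics without Lipschitz gradient assumption,'' arXiv:2605.18236, 2026.

\bibitem{cm} C. Chang and M. Mesbahi, ``Unifying variational view of accelerated primal-dual methods,'' arXiv:2609.09454, 2026.

\bibitem{taghvaei} A. Taghvaei and P. G. Mehta, ``Accelerated flow for probability distributions,'' in \emph{Proc. ICML}, 2019.

\bibitem{wangli} Y. Wang and W. Li, ``Accelerated information gradient flow,'' \emph{J. Sci. Comput.}, vol. 90, 2022.

\bibitem{chen} S. Chen, Q. Li, O. Tse, and S. J. Wright, ``Accelerating optimization over the space of probability measures,'' arXiv:2310.04006, 2023.

\bibitem{he} X. He, ``Accelerated primal-dual dynamical systems for convex optimization with nonlinear inequality constraints,'' arXiv:2609.01415, 2026.

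\bibitem{muehlebach} M. Muehlebach and M. I. Jordan, ``Accelerated first-order optimization under nonlinear constraints,'' arXiv:2302.00316, 2023.

\bibitem{chamon} L. F. O. Chamon, M. R. Karimi, and A. Korba, ``Constrained sampling with primal-dual Langevin Monte Carlo,'' in \emph{Proc. NeurIPS}, 2024.

\bibitem{talagrand} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol. 6, 1996.

\bibitem{hartman} P. Hartman, \emph{Ordinary Differential Equations}, 2nd ed. SIAM, 2002.

\end{thebibliography}

\end{document}
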